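\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Runaway Tumbling of a Triaxial Rigid Body Under Filtered Rate Feedback, and Its Removal by Complementary Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proportional-derivative attitude law based on vector measurements brings every motion of a rigid body to rest. This paper shows that this property does not survive ordinary high-order filtering. Consider any body with three distinct principal moments, and a damping gain that is scalar or diagonal in the principal axes. Every nonzero stable gyro filter of relative degree at least two, whatever its bandwidth, produces solutions whose angular velocity grows exponentially. No disturbance is involved. The same holds for every sufficiently small positive delay in the gyro channel. Among stable strictly proper filters, exactly the positive real ones keep all solutions bounded under all integrable disturbance torques. The diverging solutions are infinite chains of flips of the intermediate axis; we do not show that they have positive measure. Finally, a gyro transport term, which leaves the linearization unchanged, restores convergence of all solutions to rest for filters of any order with unit static gain and sufficiently large bandwidth.
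\end{abstract}

\section{Introduction}

Many attitude controllers descend from the proportional-derivative (PD) law \cite{Wen}. An energy argument shows that it brings the body to rest from every initial state, without knowledge of the inertia. Its proportional term can be computed directly from vector measurements \cite{Tayebi}. On a real vehicle the sensors are disturbed by vibrations, and their outputs have to be filtered. With this motivation, Benziane, El Hadri, Seba, Benallegue and Chitour \cite{Benziane} designed globally convergent complementary filters of arbitrary order for estimation, building on \cite{Mahony}. Higher-order estimators on Lie groups were later given in \cite{Zlotnik}. In the controller of \cite{Benziane}, however, the filter has order one and the damping term uses the raw gyro signal. This leaves open whether a high-order filter can be placed inside the loop without losing the global conclusion.

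Passivity provides a sufficient condition: the damping gain may be replaced by a suitable strictly positive real system \cite{Forbes}. Such a system has relative degree at most one, so even a second-order Butterworth filter is excluded. Singular perturbation theory \cite{Khalil} handles fast filters of any order, on bounded sets of initial states. Results on delayed attitude and rate feedback likewise come with a region of attraction \cite{Chunodkar}, and lag is known to be harmful to spinning bodies \cite{Raj}. Converse passivity theorems \cite{Colgate,Khong} show that passivity is necessary for stability against \emph{all} passive systems, but they do not apply to one given body. To our knowledge, it was not known whether a sufficiently fast filter preserves the global behavior of the PD law on a given body with three distinct principal moments.

We show that it does not, as soon as the relative degree is two or more. A body spinning about its intermediate axis can flip over, which reverses the gyro reading and leaves the angular momentum unchanged. By a suitable timing of the flips, the filter is fed with a frequency at which its phase lag turns damping into driving. The proportional term of the controller makes this timing possible, because it splits the separatrices of the free motion.

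Such splitting is classical for the heavy top \cite{Holmes}. Gaining energy along a selected chain of connections is the idea behind Mather's acceleration mechanism \cite{Gidea} and the work of Gelfreich and Turaev \cite{Gelfreich}; see \cite{Borisov} for acceleration in rigid body dynamics. In those works the energy is supplied by an external time dependence. Here the system is autonomous, and the energy is supplied by the feedback that was meant to remove it.

Our first three contributions concern bodies with three distinct principal moments and gains that are diagonal in the principal axes, which includes all scalar gains. The first is the existence of exponentially diverging solutions for every nonzero stable gyro filter of relative degree at least two (Theorem~\ref{thm:main}). The second is a converse passivity theorem for a single plant: a stable strictly proper filter keeps all solutions bounded under integrable disturbances if and only if it is positive real (Theorem~\ref{thm:pr}). The third is divergence under arbitrarily small gyro delays (Theorem~\ref{thm:delay}). These theorems rule out global boundedness. They do not decide whether almost all solutions, in the sense of measure, still converge. The last contribution is positive: if the filter is given the complementary structure of \cite{Mahony,Benziane} and is fast enough, then it may have any order (Theorem~\ref{thm:comp}).

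\section{Preliminaries}

\subsection{Mathematical Background and Notations}

The canonical basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $S(x)y=x\times y$. Transfer functions are real and rational. They are \emph{stable} if their poles have negative real parts. A stable scalar $H$ is \emph{positive real} if $\re H(i\nu)\ge0$ for all real $\nu$. A solution is called a \emph{runaway} if its angular velocity satisfies $|\omega(t)|\ge ce^{ct}$ for some $c>0$ and all $t\ge0$.

\subsection{Attitude Kinematics, Dynamics and Assumptions}

We use principal axes, so that $J=\diag(J_1,J_2,J_3)>0$. The attitude $R\in SO(3)$ and the momentum $\Pi=J\omega$ obey
\begin{equation}\label{eq:body}
\dot R=RS(\omega),\qquad \dot\Pi=\Pi\times\omega+\tau+d,
\end{equation}
where $\tau$ is the control torque. The disturbance $d$ is zero unless stated otherwise. The measurements are $\omega$ and $b_i=R^Tr_i$, $i=1,\dots,m$, where the $r_i$ are constant unit vectors. The inertial frame is chosen so that the desired attitude is $I$.

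\begin{assumption}\label{as:vec}
At least two of the $r_i$ are not collinear.
\end{assumption}

\begin{assumption}\label{as:tri}
The body is triaxial: $J_1<J_2<J_3$.
\end{assumption}

For gains $\rho_i>0$, put
\[
g(R)=\sum_i\rho_i\,r_i\times b_i,\qquad W=\sum_i\rho_ir_ir_i^T,\qquad U(R)=\tr\big(W(I-R)\big).
\]
Then $W$ has rank at least two, $U\ge0$ and $\dot U=-g\cdot\omega$. The PD law is $\tau=g(R)-K_0\omega$. Throughout, $K_0$ is diagonal and positive definite. This covers the two choices $kI$ and $kJ$ made in \cite{Benziane}.

\subsection{Linear Filters in the Attitude Loop}

Let $H$ be stable and strictly proper. Passing each gyro channel through a minimal realization of $H$ gives
\begin{equation}\label{eq:lp}
\tau=g(R)-K_0H(s)\,\omega .
\end{equation}
We treat the more general controller
\begin{equation}\label{eq:ctrl}
\dot x=Ax+B\omega+\sum_iB_ib_i,\qquad \tau=f(R)+Cx,
\end{equation}
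with $f$ smooth. Its solutions exist for all $t\ge0$, since $\Pi\cdot(\Pi\times\omega)=0$. The rate path has transfer matrix $K(s)=-C(sI-A)^{-1}B$, and relative degree at least two means $CB=0$.

\begin{assumption}\label{as:ctrl}
$A$ is Hurwitz, and $K(s)e_2=K_2(s)e_2$ for a scalar function $K_2\not\equiv0$.
\end{assumption}

This assumption holds for \eqref{eq:lp} whenever $H\not\equiv0$.

\begin{rem}
In terms of its filtering errors, the stabilizing law of \cite[Remark 3]{Benziane} reads
\[
\tau=g(R)-\Big(kI+\sum_i\frac{\rho_i\delta_i}{s+\alpha_i}S(r_i)^TS(r_i)\Big)\omega,
\]
with positive $k,\alpha_i,\delta_i$. It is therefore a PD law with a passive rate path.
\end{rem}

The first problem is to decide whether this passivity is necessary. The second is to obtain high-order filtering with a global guarantee.

\subsection{Flips of the Free Body}

Under Assumption~\ref{as:tri}, define positive numbers by
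\[
\mu_1^2=J_1^{-1}-J_2^{-1},\quad \mu_3^2=J_2^{-1}-J_3^{-1},\quad \mu^2=\mu_1^2+\mu_3^2,\quad \lambda=\mu_1\mu_3 .
\]
For $\sigma=\pm1$, define the unit vectors
\[
a_\sigma=\mu^{-1}(\mu_3,0,-\sigma\mu_1)^T,\qquad c_\sigma=\mu^{-1}(\mu_1,0,\sigma\mu_3)^T=-\sigma\,e_2\times a_\sigma .
\]
Every vector decomposes as $w=w_0e_2+w_+a_++w_-a_-$, where
\begin{equation}\label{eq:coord}
w_0=e_2\cdot w,\qquad w_{-\sigma}=\frac{\mu^2}{2\lambda}\,c_\sigma\cdot w .
\end{equation}
We write $|w_\perp|=|w_+|+|w_-|$. The coordinates of $\Pi$ are denoted by $z,p_+,p_-$, and we set $|p|=|p_+|+|p_-|$ and $n=(z^2+p_+^2+p_-^2)^{1/2}$. Euler's equations become
\begin{equation}\label{eq:euler}
\dot z=\lambda(p_-^2-p_+^2)+\tau_0,\qquad \dot p_\pm=\pm\lambda zp_\pm+\tau_\pm .
\end{equation}
Without torque, $n$ and $p_+p_-$ are constant.

For $\sigma,\zeta\in\{\pm1\}$, the \emph{free flip of type $(\sigma,\zeta)$} is the torque-free solution
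\begin{equation}\label{eq:flip}
z=-\sigma n\tanh s,\qquad p_\sigma=\zeta n\sech s,\qquad p_{-\sigma}=0,\qquad s=\lambda nt .
\end{equation}
Fix the inertial direction $\ell=R\Pi/|\Pi|$ of its momentum. The attitude $R(s)$ is then determined by $R^0=R(0)$, which ranges over the circle $\{R^0:R^0\zeta a_\sigma=\ell\}$. On this circle, the Melnikov function of a torque $f$ is
\[
M_{\sigma\zeta}(R^0)=\int_{-\infty}^{\infty}f_{-\sigma}(R(s))\,\sech s\,ds .
\]
We say that $f$ \emph{splits the flips}, with direction $\ell$ and margin $M_0>0$, if each of the four functions $M_{\sigma\zeta}$ takes a value $\ge M_0$ and a value $\le-M_0$. The next lemma is proved in the Appendix.

\begin{lem}\label{lem:split}
Under Assumptions~\ref{as:vec} and~\ref{as:tri}, $g$ splits the flips for some direction $\ell$. For $d_0\ne0$, the torque $R^Td_0$ splits them for every $\ell$ not parallel to $d_0$.
\end{lem}

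\section{Runaway Tumbling Under High-Order Filters and Delays}

Assumptions~\ref{as:vec} and~\ref{as:tri} hold throughout this section.

\subsection{Following a Prescribed Schedule of Flips}

Let $f$ split the flips with direction $\ell$ and margin $M_0$. A \emph{schedule} consists of a number $\varepsilon>0$, signs $\zeta_j$, and points $0=\theta_0<\theta_1<\cdots$ whose gaps are bounded above and away from zero. Put $\sigma_j=(-1)^{j-1}$ and $\sigma(\theta)=\sigma_j$ on $[\theta_{j-1},\theta_j)$. With a large parameter $N$, put $\phi_j=Ne^{\varepsilon\theta_j}$.

Consider a family of solutions of \eqref{eq:body}, indexed by $\xi\in[-\sqrt N,\sqrt N]$, with torque $\tau=f(R)+w$. We suppose that $R,\Pi,\tau$ are continuous in $(t,\xi)$ and that
\begin{equation}\label{eq:init}
|R(0)e_2-\ell|\le1/N,\qquad z(0)>0,\qquad p_+(0)=\xi,\qquad |p_-(0)|\le1/N,
\end{equation}
where only $p_+(0)$ depends on $\xi$.

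The flips will be timed by a precession angle. Let $u=R^T\ell$. While $u\ne\pm e_1$, let $\phi$ be the continuous angle about $\ell$ of the projection of $Re_1$ on $\ell^\perp$, normalized by $\phi(0)=N$. The pair $(u,\phi\bmod2\pi)$ determines $R$ continuously, and
\begin{equation}\label{eq:phi}
\dot\phi=\frac{u_2\omega_2+u_3\omega_3}{u_2^2+u_3^2}.
\end{equation}
We also use the variables
\begin{equation}\label{eq:clock}
\theta=\frac1\varepsilon\log\frac\phi N,\qquad \nu=\frac{n}{\varepsilon J_2\phi},\qquad \beta=\frac{n}{J_2\dot\phi},\qquad\text{so that}\quad \dot\theta=\frac\nu\beta .
\end{equation}

Consider a segment $[0,T]$ of a solution on which $\phi$ is defined. Suppose that the zeros of $z$ in $[0,T)$ are $t_1<\dots<t_j$, with $j\ge0$. Set $t_0=0$, $t_{j+1}=T$ and $n_i=n(t_i)$, and call the intervals $[t_i,t_{i+1}]$ \emph{dwells}. The segment is \emph{scheduled} if
\begin{equation}\label{eq:sched}
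\phi(t_i)\in[\phi_i,\phi_i+2\pi],\qquad \zeta_i\,p_{\sigma_i}(t_i)>0\qquad(1\le i\le j),
\end{equation}
and $\phi\le\phi_{i+1}+3\pi$ on each dwell $[t_i,t_{i+1}]$. It is \emph{complete} if, in addition, $z(T)=0$ or $\phi(T)=\phi_{j+1}+3\pi$. It is \emph{regular}, with constants $\kappa_0$ and $\kappa_1$, if on $[0,T]$
\begin{align}
&\kappa_0^{-1}\le n/\phi\le\kappa_0,\qquad |\tau|\le\kappa_0n,\label{eq:R1}\\
&\textstyle\int_{\mathcal I}|\tau_\perp|\,dt\le\kappa_1\quad\text{for every interval $\mathcal I$ of length at most }1,\label{eq:R2}\\
&|p_+p_-|/n^2+\big|u-\Pi/|\Pi|\big|\le\eta .\label{eq:R3}
\end{align}
The planes $p_+=0$ and $p_-=0$ do not contain $e_1$. By \eqref{eq:phi}, we can therefore fix $\eta\in(0,1/4)$, depending only on $J$, so that \eqref{eq:R3} keeps $u$ away from $\pm e_1$ and $\beta$ between two positive constants.

Below, $c$ and $\kappa$ denote positive constants that may depend on $\kappa_0$ and the schedule, but not on $\kappa_1$ or $N$. The symbols $O$ and $o$ refer to $N\to\infty$ with all other parameters fixed. All estimates are uniform in $\xi$, $t$ and $T$.

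\begin{lem}\label{lem:fast}
For large $N$, every regular scheduled segment has the following properties.

(1) $n(t)\ge cNe^{ct}$, and $n$ varies by a bounded factor on intervals of length one. The zeros of $z$ are simple. Every dwell has length at most $\kappa$, and all but the last have length at least $c$.

(2) With $n=n(t)$ and $\mathcal Z=\{t_1,\dots,t_j,T\}$,
\begin{equation}\label{eq:p}
|p(t)|\le\kappa ne^{-cn\dist(t,\mathcal Z)}+\frac\kappa n+\kappa\int_0^Te^{-cn|t-t'|}|\tau_\perp(t')|\,dt' .
\end{equation}

(3) The left side of \eqref{eq:R3} is $o(1)$. The functions $z/n-\sigma(\theta)$, $u-\sigma(\theta)e_2$ and $\beta-1$ are $o(1)$ in $L^1$ on intervals of length one.

(4) Let $\bar p_\pm(t)=\sum_{1\le i\le j,\ \sigma_i=\pm1}\zeta_in_i\sech\big(\lambda n_i(t-t_i)\big)$. Then
\[
\int_{\max(0,t-1)}^t|p_\pm-\bar p_\pm|\,dt'\le\kappa e^{-cn(T-t)}+o(1).
\]

(5) Suppose that the segment is complete and $j\ge1$. Let $E(t)=\exp\big(\sigma_j\lambda\int_{t_j}^tz\big)$. Let $R_j^0$ be the attitude with $R_j^0\zeta_ja_{\sigma_j}=\ell$ and precession angle $\phi(t_j)$. Then $n_j(T-t_j)\to\infty$. On $[t_{j-1},T]$ we have $E\le\kappa e^{-cn_j|t-t_j|}$ and $\lambda n_j\int E\,dt=\pi+o(1)$. Moreover,
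\begin{equation}\label{eq:mel}
\lambda n_jE(T)\,p_{\sigma_{j+1}}(T)=M_{\sigma_j\zeta_j}(R_j^0)+\lambda n_j\int_{t_{j-1}}^TE\,w_{\sigma_{j+1}}\,dt+o(1).
\end{equation}
\end{lem}

\begin{proof}
(1) By \eqref{eq:clock} and \eqref{eq:R1}, $c\le\dot\theta\le\kappa$. This gives the assertions on $n$ and on the lengths. If $|z|\le n/2$, then
\[
(p_+^2-p_-^2)^2=(n^2-z^2)^2-4p_+^2p_-^2\ge n^4/4 .
\]
Since $|\dot n|\le\kappa n$, equation \eqref{eq:euler} shows that $z/n$ moves monotonically, with speed at least $cn$, while it lies in $[-1/2,1/2]$. In particular, the zeros of $z$ are simple.

(2) By this monotonicity, the part of a dwell where $|z|\le n/2$ consists of at most two intervals, of length at most $\kappa/n$, adjoining its ends. For $t,t'$ in one dwell it follows that
\begin{equation}\label{eq:dich}
\exp\Big(-\lambda\Big|\int_t^{t'}z\Big|\Big)\le\kappa e^{-cn|t-t'|}.
\end{equation}
On a dwell where $\sigma z\ge0$, apply variation of constants in \eqref{eq:euler}, forward from the left end for $p_{-\sigma}$ and backward from the right end for $p_\sigma$. The end values are at most $n$ in absolute value, and $|p_-(0)|\le1/N$. This gives \eqref{eq:p}.

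(3) By \eqref{eq:p} and \eqref{eq:R2}, the integral of $|p|$ over an interval of length one is at most $\kappa+o(1)$. Since $(R\Pi)^{\displaystyle\cdot}=R\tau$, we have
\[
\Big|\frac d{dt}(p_+p_-)\Big|\le n|\tau_\perp|,\qquad
\Big|\frac d{dt}\frac{R\Pi}{|\Pi|}\Big|=\frac{|\tau\times\Pi|}{|\Pi|^2}\le\kappa\,\frac{|p|+|\tau_\perp|}{n}.
\]
Sum over intervals of length one, using the geometric growth of $\phi$ and \eqref{eq:init}. We obtain $p_+p_-=O(n)$ and $R\Pi/|\Pi|=\ell+O(N^{-1/2})$, which proves the first assertion. Next, $|p|/n$ is $o(1)$ in $L^1$, and $z$ has the sign $\sigma(\theta)$ unless $\theta$ is within $O(1/N)$ of some $\theta_i$. Together with \eqref{eq:phi}, this proves the second assertion.

(4) By (3) and \eqref{eq:sched}, the state $(R,\Pi/n_i)$ at $t_i$ is within $o(1)$ of the midpoint of a free flip of type $(\sigma_i,\zeta_i)$ and direction $\ell$. Indeed, the sign of $\dot z(t_i)$ shows that $p_{\sigma_i}$ is the large coordinate. In the time $s=\lambda n_i(t-t_i)$, the torque perturbs the equation of $\Pi/n_i$ by $O(1/n_i)$. The solution therefore stays within $o(1)$ of that free flip on $|s|\le s_0$, for each fixed $s_0$. These windows contribute $o(1)$ to the integral. By \eqref{eq:p}, the remaining times contribute at most $\kappa e^{-cs_0}+\kappa e^{-cn(T-t)}+o(1)$. Let $N\to\infty$, and then $s_0\to\infty$.

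(5) A free flip has only one zero of $z$. Hence the comparison in (4), with the monotonicity in (1), gives $n_j(T-t_j)\to\infty$ if $z(T)=0$. In the other case $T-t_j\ge c$. The bound on $E$ is \eqref{eq:dich}, and $E=\sech s+o(1)$ for bounded $s$. Since $\sigma_{j+1}=-\sigma_j$, equation \eqref{eq:euler} gives
\[
\frac d{dt}\big(Ep_{\sigma_{j+1}}\big)=E\,\tau_{\sigma_{j+1}} .
\]
Integrate over $[t_{j-1},T]$ and multiply by $\lambda n_j$. The term at $t_{j-1}$ is $O(n_j^2e^{-cn_j})$. Dominated convergence, applied to $E$ and to $Ef(R)$, completes the proof.
\end{proof}

A shooting argument now realizes the entire schedule by a single solution.

\begin{prop}\label{prop:shoot}
Suppose that there are $\kappa_0$, $\kappa_1$ and $M_1<M_0$ such that, for all large $N$, every scheduled segment is regular and every complete segment with $j\ge1$ satisfies
\begin{equation}\label{eq:small}
\lambda n_j\int_{t_{j-1}}^TE\,|w_{\sigma_{j+1}}|\,dt\le M_1 .
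\end{equation}
Then, for all large $N$, there is a $\xi$ for which every segment $[0,T]$ is scheduled. This solution is a runaway.
\end{prop}

\begin{proof}
We construct nested compact intervals $\Lambda_j$, starting from $\Lambda_0=[-\sqrt N,\sqrt N]$. For $\xi\in\Lambda_j$, the first $j$ zeros of $z$ will exist and follow the schedule. For $j\ge1$, $\phi(t_j)$ will take every value in $[\phi_j,\phi_j+2\pi]$ on $\Lambda_j$.

Suppose that $\Lambda_j$ is given. For $\xi\in\Lambda_j$, prolong the solution beyond $t_j$ until the segment is complete. By regularity, $\phi$ stays defined and grows exponentially, so this happens at a finite time $T(\xi)$. Both stopping events are transversal. Hence $\psi(\xi)=\phi(T(\xi))$ is continuous. On the set where $\psi<\phi_{j+1}+3\pi$, we have $z(T)=0$ and $|p_{\sigma_{j+1}}(T)|=(1+o(1))n(T)$. The sign of $p_{\sigma_{j+1}}(T)$ is thus locally constant on that set.

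We claim that there are $\xi_+,\xi_-\in\Lambda_j$ at which $\psi<\phi_{j+1}$ and $p_{\sigma_{j+1}}(T)$ has the sign $+$ and $-$, respectively. If $j\ge1$, then $R_j^0$ covers its whole circle, so we may choose $\xi_\pm$ with $\pm M_{\sigma_j\zeta_j}(R_j^0)\ge M_0$. The right side of \eqref{eq:mel} then has the required sign and is bounded away from zero. The left side is $O(n_j^2e^{-cn_j(T-t_j)})$. Consequently $T-t_j=O(\log n_j/n_j)$, and $\psi<\phi_{j+1}$. If $j=0$, take $\xi_\pm=\pm\sqrt N$ and argue in the same way from
\[
e^{-\lambda\int_0^Tz}\,p_+(T)=\xi+O(1),
\]
which follows from \eqref{eq:R1} and \eqref{eq:dich}.

As the signs at $\xi_+$ and $\xi_-$ differ, $\psi$ reaches $\phi_{j+1}+3\pi$ between them. Start at the one with sign $\zeta_{j+1}$ and move towards the other. Stop at the first point where $\psi=\phi_{j+1}+2\pi$, and go back to the last preceding point where $\psi=\phi_{j+1}$. These two points bound a suitable interval $\Lambda_{j+1}$.

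The estimates are uniform in $j$, so one value of $N$ serves for all steps. Any $\xi\in\bigcap_j\Lambda_j$ is as required, by Lemma~\ref{lem:fast}(1).
\end{proof}

\subsection{High-Order Linear Filters}

We now look for a schedule that extracts energy from the controller \eqref{eq:ctrl}. Let $\mathcal X$ be the span of the vectors $A^kBe_2$, $k\ge0$. Under Assumption~\ref{as:ctrl}, $C\mathcal X\subset\mathbb Re_2$. The motion about the intermediate axis will be described by the following system on $(0,\infty)\times\mathcal X$, with a scalar input $v$:
\begin{equation}\label{eq:slow}
\frac{d\nu}{d\theta}=\frac{v\,e_2^TCX}{J_2\nu}-\varepsilon\nu,\qquad
\frac{dX}{d\theta}=\frac{AX}\nu+vBe_2-\varepsilon X .
\end{equation}

\begin{lem}\label{lem:slow}
Let Assumption~\ref{as:ctrl} hold, and suppose that $K_2$ is not positive real. For every sufficiently small $a>0$, there are $\varepsilon>0$ and a nonempty compact set $\mathcal D\subset(0,\infty)\times\mathcal X$ such that the time-$2\pi$ map of \eqref{eq:slow} with $v=a\cos\theta$ sends $\mathcal D$ into its interior.
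\end{lem}

\begin{proof}
The function $\Gamma(\nu)=-\re K_2(i\nu)/(2J_2\nu)$ is positive somewhere on $(0,\infty)$ and tends to zero at infinity. Hence there is $\nu_*>0$ with $\Gamma(\nu_*)>0$ and $\Gamma'(\nu_*)<0$. Put $\delta=a^2$, $\varepsilon=\delta\Gamma(\nu_*)$ and $X=a\bar X$. The system becomes
\[
\frac{d\nu}{d\theta}=\delta\Big(\frac{\cos\theta\;e_2^TC\bar X}{J_2\nu}-\Gamma(\nu_*)\nu\Big),\qquad
\frac{d\bar X}{d\theta}=\frac{A\bar X}\nu+Be_2\cos\theta-\delta\Gamma(\nu_*)\bar X .
\]
For $\delta=0$ it has the periodic solutions $\bar X_\nu(\theta)=\nu\re\big[(i\nu I-A)^{-1}Be_2e^{i\theta}\big]$, which satisfy $e_2^TC\bar X_\nu=-\nu\re[K_2(i\nu)e^{i\theta}]$. In the coordinates $\nu$ and $y=\bar X-\bar X_\nu(0)$, the period map is smooth and has the form
\[
\nu^+=\nu+\delta\,G(\nu,y,\delta),\qquad y^+=e^{2\pi A/\nu}y+O(\delta),\qquad
G(\nu,0,0)=2\pi\nu\big(\Gamma(\nu)-\Gamma(\nu_*)\big).
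\]
At $(\nu_*,0,0)$, the equations $G=0$ and $y^+=y$ have an invertible block triangular Jacobian in $(\nu,y)$. The implicit function theorem gives a fixed point for small $\delta$. One of its multipliers is $1+2\pi\delta\nu_*\Gamma'(\nu_*)+O(\delta^2)$, and the others are close to eigenvalues of $e^{2\pi A/\nu_*}$. All lie in the open unit disc. Take for $\mathcal D$ a small closed ball around the fixed point, in an adapted norm.
\end{proof}

The input $a\cos\theta$ will be produced by pulse-width modulation of the sign of $z$. The flips will alternate between the available paths, so that their transverse effects cancel in the filter.

\begin{prop}\label{prop:run}
Let Assumption~\ref{as:ctrl} hold, and suppose that $K_2$ is not positive real. If $f$ splits the flips with a margin
\[
M_0>c_J\|CB\|,\qquad c_J=\frac{\pi^2\mu^2}{2\lambda^2J_1},
\]
then the closed loop \eqref{eq:body}, \eqref{eq:ctrl} has runaway solutions. Their initial states form a set of Hausdorff codimension at most one.
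\end{prop}

\begin{proof}
We choose, in this order, a small amplitude $a$, a small cell length $\Delta$ dividing $2\pi$, a large constant $\kappa_2$, and $N$.

\emph{Step 1: the schedule.} Take $\varepsilon$ and $\mathcal D$ from Lemma~\ref{lem:slow}. Let $\mathcal K\subset\{\nu>0\}$ be a compact neighborhood of the trajectories issued from $\mathcal D$ during one period. Set
\[
\theta_{2k}=k\Delta,\qquad \theta_{2k+1}=\Big(k+\frac{1+a\cos k\Delta}2\Big)\Delta,\qquad
(\zeta_j)_{j\ge1}=(1,1,-1,-1,1,1,\dots).
\]
The function $\sigma(\theta)$ is $2\pi$-periodic, and $\sigma(\theta)-a\cos\theta$ has integral of order $\Delta$ on every interval of length at most $2\pi$. System \eqref{eq:slow} is affine in $v$. By integration by parts and Gronwall's lemma, its solutions for these two inputs differ by a quantity of order $\Delta$ during one period. For small $\Delta$, the solutions with $v=\sigma(\theta)$ issued from $\mathcal D$ therefore stay in the interior of $\mathcal K$ and return to the interior of $\mathcal D$.

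\emph{Step 2: the initial states.} Write $x=x^0+x^1$, where
\[
\dot x^0=Ax^0+Be_2\,z/J_2,\qquad
\dot x^1=Ax^1+BJ^{-1}(p_+a_++p_-a_-)+\sum_iB_ib_i ,
\]
and put $X=x^0/(\varepsilon\phi)$. Choose $(\nu_0,X_0)$ in the interior of $\mathcal D$, and complete \eqref{eq:init} by
\[
z(0)=\varepsilon J_2N\nu_0,\qquad x^0(0)=\varepsilon NX_0,\qquad x^1(0)=-\frac\pi{2\lambda}BJ^{-1}(a_++a_-).
\]
Errors of size at most $1/N$ are allowed in $z(0)$ and $x^1(0)$. Then $x^0$ remains in $\mathcal X$, so the large torque $Cx^0$ is parallel to $e_2$.

Consider a scheduled segment on which
\begin{equation}\label{eq:boot}
\eqref{eq:R3}\text{ holds},\qquad (\nu,X)\in\mathcal K,\qquad |x^1|\le\kappa_2 .
\end{equation}
For large $N$ it is regular, with $\kappa_0$ independent of $\kappa_2$. We show that the three conditions then hold strictly. Since they hold strictly at $t=0$, continuity will give \eqref{eq:boot} on every scheduled segment. The first condition is settled by Lemma~\ref{lem:fast}(3).

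\emph{Step 3: the axial part.} By \eqref{eq:euler}, $\dot n=(z/n)e_2^TCx^0+O(1)$. Hence
\[
\frac{d\nu}{d\theta}=\beta\,\frac zn\,\frac{e_2^TCX}{J_2\nu}-\varepsilon\nu+o(1),\qquad
\frac{dX}{d\theta}=\beta\,\frac{AX}\nu+\beta\,\frac zn\,Be_2-\varepsilon X .
\]
By Lemma~\ref{lem:fast}(3), this is \eqref{eq:slow} with $v=\sigma(\theta)$, up to an error that is $o(1)$ in $L^1$ on each period. Step 1, Gronwall's lemma and induction on the periods show that $(\nu,X)$ lies in $\mathcal D$ when $\theta$ is a multiple of $2\pi$, and in the interior of $\mathcal K$ at all times.

\emph{Step 4: the transverse part.} Put
\[
Y_\pm(t)=-\frac\pi{2\lambda}+\int_{-\infty}^t\bar p_\pm,\qquad Y=J^{-1}(Y_+a_++Y_-a_-),\qquad \tilde x=x^1-BY .
\]
Each flip changes one of $Y_\pm$ by $\zeta_i\pi/\lambda$, and the successive changes of each of them alternate in sign. Thus $|Y|\le\pi/(\lambda J_1)+o(1)$. Also $\tilde x(0)=o(1)$ and $\dot{\tilde x}=A\tilde x+F$, where
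\[
F=ABY+\sum_iB_ib_i+BJ^{-1}\sum_\pm(p_\pm-\bar p_\pm)a_\pm .
\]
Since $A$ is Hurwitz, integration by parts on successive intervals of length one gives
\[
|\tilde x(t)|\le k_A\sup_{\mathcal I}\Big|\int_{\mathcal I}F\Big|+o(1).
\]
Here $\mathcal I$ ranges over the subintervals of $[0,t]$ of length at most one, and $k_A$ depends only on $A$. We estimate the three terms of $F$.

Up to $o(1)$ in $L^1$, each $Y_\pm$ is a square wave in $\theta$ with values $\pm\pi/(2\lambda)$. Its half-periods equal $\Delta$ up to order $\Delta^2$. Its integrals over $\theta$-intervals of length at most $2\pi$ are therefore of order $\Delta$.

By Lemma~\ref{lem:fast}(3), up to $o(1)$ in $L^1$, $R$ is the attitude with $u=\sigma(\theta)e_2$ and precession angle $Ne^{\varepsilon\theta}$. For that attitude, $b_i$ is $\sigma(\theta)(\ell\cdot r_i)e_2$ plus a sinusoid in $Ne^{\varepsilon\theta}$, whose integrals in $\theta$ are $o(1)$. Hence the integrals of $b_i-a\cos\theta\,(\ell\cdot r_i)e_2$ over the same $\theta$-intervals are also of order $\Delta$, up to $o(1)$.

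These bounds pass to time integrals by integration by parts. Indeed, $dt=\beta\,d\theta/\nu$, the factor $\beta$ tends to $1$ in $L^1$, and $1/\nu$ has a Lipschitz constant in $\theta$ that is independent of $\Delta$. The third term of $F$ is covered by Lemma~\ref{lem:fast}(4). Altogether,
\begin{equation}\label{eq:xt}
|\tilde x(t)|\le k_Aa\sum_i\|B_i\|+k_{\mathcal K}\Delta+\kappa e^{-cn(T-t)}+o(1),
\end{equation}
where $k_{\mathcal K}$ is independent of $\Delta$, and no displayed constant depends on $\kappa_2$. For large $\kappa_2$, the last condition in \eqref{eq:boot} is therefore strict. Thus every scheduled segment is regular.

\emph{Step 5: conclusion.} The transverse coordinates of $w=Cx$ are those of $CBY+C\tilde x$. By \eqref{eq:coord}, \eqref{eq:xt} and Lemma~\ref{lem:fast}(5), the left side of \eqref{eq:small} is at most
\[
c_J\|CB\|+\frac{\pi\mu^2}{2\lambda}\|C\|\Big(k_Aa\sum_i\|B_i\|+k_{\mathcal K}\Delta\Big)+o(1).
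\]
The exponential term in \eqref{eq:xt} contributes $o(1)$ because $n_j(T-t_j)\to\infty$. Choosing first $a$ and then $\Delta$ small, we can apply Proposition~\ref{prop:shoot}.

We have found a suitable $p_+(0)$ for every value of the other initial coordinates in a nonempty open set. The projection of the set of runaway initial states along $p_+$ thus has interior points, which gives the bound on the codimension.
\end{proof}

We are ready for the main result.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:vec}--\ref{as:ctrl} hold, with $CB=0$. Suppose that $f=g$, or that $f(R)=R^Td_0$ for some $d_0\ne0$. Then the closed loop \eqref{eq:body}, \eqref{eq:ctrl} has runaway solutions, from a set of initial states of Hausdorff codimension at most one.

In particular, the law \eqref{eq:lp} has runaway solutions for every nonzero stable filter $H$ of relative degree at least two, all gains $\rho_i>0$ and every positive diagonal $K_0$.
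\end{thm}

\begin{proof}
The function $K_2$ is stable and decays like $s^{-2}$ or faster. By Cauchy's theorem, $\int_{\mathbb R}K_2(i\nu)\,d\nu=0$. If $K_2$ were positive real, its real part would vanish on the imaginary axis. By the maximum principle it would vanish in the right half-plane, forcing $K_2\equiv0$. So $K_2$ is not positive real. Lemma~\ref{lem:split} gives a margin $M_0>0=c_J\|CB\|$, and Proposition~\ref{prop:run} applies.
\end{proof}

\begin{rem}
The second choice of $f$ covers $\tau=H(s)[g(R)-K_0\omega]+R^Td_0$, since $g$ is linear in the $b_i$. This describes a PD law acting through actuators of relative degree at least two, in the presence of an arbitrarily small nonzero torque fixed in the inertial frame.
\end{rem}

\begin{rem}
In the situation of Theorem~\ref{thm:main}, no proper nonincreasing Lyapunov function exists, and no global input-to-state bound holds. By continuous dependence, every neighborhood of a runaway initial state contains, for every level, an open set of states from which $|\omega|$ exceeds that level. The overshoot therefore cannot be bounded by discarding a null set.
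\end{rem}

When integrable disturbances are admitted, we obtain an exact criterion.

\begin{thm}\label{thm:pr}
Let Assumptions~\ref{as:vec} and~\ref{as:tri} hold, and let $H$ be stable and strictly proper. For the closed loop \eqref{eq:body}, \eqref{eq:lp}, the following are equivalent.

(1) $H$ is positive real.

(2) Every solution is bounded whenever $\int_0^\infty|d|\,dt<\infty$.

If they fail, then for every $\delta>0$ there are a continuous disturbance with $\int_0^\infty|d|\,dt<\delta$ and an initial state that together produce a runaway.
\end{thm}

\begin{proof}
Let $(A_0,B_0,C_0)$ be the minimal realization of $H$, and let $x_k$ be the filter state of channel $k$. If (1) holds, the positive real lemma \cite{Khalil} gives $P>0$ with $A_0^TP+PA_0\le0$ and $PB_0=C_0^T$. The function
\[
V=\tfrac12\omega^TJ\omega+U(R)+\tfrac12\sum_{k=1}^3(K_0)_{kk}\,x_k^TPx_k
\]
satisfies $\dot V\le\omega\cdot d\le(2V/J_1)^{1/2}|d|$. This proves (2).

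Suppose that (1) fails. Choose orthogonal unit vectors $\ell$ and $d_0$. Let $\chi:SO(3)\to[0,1]$ be smooth, equal to $1$ where $|\ell\cdot Re_2|\le\tanh s_0$, and equal to $0$ where $|\ell\cdot Re_2|\ge\tanh2s_0$. Along a free flip, $|\ell\cdot Re_2|=|\tanh s|$. By Lemma~\ref{lem:split}, $\chi R^Td_0$ therefore splits the flips when $s_0$ is large. For a large constant $D$, the torque $f=g+D\chi R^Td_0$ splits them with a margin greater than $c_J\|CB\|$.

Take the runaway given by Proposition~\ref{prop:run}, and set $d(t)=D\chi(R(t))R(t)^Td_0$. Where $d(t)\ne0$, Lemma~\ref{lem:fast}(3) gives $|p|\ge cn$. By \eqref{eq:p}, such a time is within $O(1/n_i)$ of some $t_i$. Hence $\int_0^\infty|d|\,dt=O(\sum_i1/n_i)=O(1/N)$, which is as small as we wish.
\end{proof}

\subsection{Delayed Gyro Measurements}

Proposition~\ref{prop:shoot} also applies to a pure delay, with a simpler schedule.

\begin{thm}\label{thm:delay}
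Under Assumptions~\ref{as:vec} and~\ref{as:tri}, there is $h_0>0$ such that, for every $h\in(0,h_0)$, the law
\[
\tau(t)=g(R(t))-K_0\,\omega(t-h)
\]
has a runaway solution with a continuous initial history.
\end{thm}

\begin{proof}
Put $k=(K_0)_{22}/J_2$. Take $f=g$, $\theta_j=j$, $\zeta_j=1$ and $\varepsilon=2kh/5$. Choose $z(0)=5\varepsilon J_2N/(4h)$, so that $h\nu(0)=5/4+o(1)$. As history, take $\Pi=z(0)e_2$ on $[-h,-4h/5)$ and $\Pi=-z(0)e_2$ on $[-4h/5,0)$. Make it continuous by linear interpolation on intervals of length $N^{-2}$ to the left of $-4h/5$ and of $0$. In this proof the constants in $O(h)$ and $O(h^2)$ are independent of $h$, and $N$ is chosen after $h$.

Consider a scheduled segment on which \eqref{eq:R2} and \eqref{eq:R3} hold, together with
\[
|h\nu-5/4|\le1/10,\qquad n(t-h)\le2n(t).
\]
It is regular, with $\kappa_0$ independent of $\kappa_1$. As before, we show that all four bounds are strict. For \eqref{eq:R3}, use Lemma~\ref{lem:fast}(3). For \eqref{eq:R2}, note that $|w_\perp(t)|\le\kappa|p(t-h)|$, and that $|p|$ has integral at most $\kappa+o(1)$ on intervals of length one. It suffices to take $\kappa_1$ large.

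Next, $\dot n/n$ and $\dot\nu/\nu$ are bounded independently of $h$. Thus $n(t-h)/n(t)\le1+O(h)$, with equality up to $O(h)$ outside the interpolation intervals. Moreover, the dwell $[t_i,t_{i+1}]$, if it is not the last, and the one before it both have length $L+O(h^2)$, where $L=1/\nu(t_i)\in(h/2,h)$. For $i=0$, the history supplies the preceding dwell. On $[t_i,t_{i+1}]$, the signs of $z(t)$ and $z(t-h)$ then agree for a time $h-L+O(h^2)$ and differ for a time $2L-h+O(h^2)$. We have $\dot n/n=-kz(t)z(t-h)/n^2$, up to $o(1)$ in $L^1$. Consequently
\[
\log\frac{\nu(t_{i+1})}{\nu(t_i)}=k(3L-2h)-\varepsilon+O(h^2)
=3kh\Big(\frac1{h\nu(t_i)}-\frac45\Big)+O(h^2).
\]
For $y_i=\log(4h\nu(t_i)/5)$ and small $h$, this gives $|y_{i+1}|\le(1-kh)|y_i|+O(h^2)$. Hence $h\nu=5/4+O(h)$ on the whole segment. For small $h$ all four bounds are strict, so every scheduled segment is regular.

It remains to check \eqref{eq:small}. The flips are $4h/5+O(h^2)$ apart. The times $t_j-h$ and $t_j-2h$ are therefore at distance at least $h/6$ from $\mathcal Z\cup\{0\}$. By \eqref{eq:p} and \eqref{eq:R1}, or by the choice of history, $|p|=O(1)$ within $h/10$ of $t_j-2h$. Thus $|\tau_\perp|=O(1)$ within $h/10$ of $t_j-h$. A second use of \eqref{eq:p} gives $|p|=O(1/n_j)$ within $h/20$ of $t_j-h$, so $|w_\perp|=O(1/n_j)$ within $h/20$ of $t_j$. Elsewhere on $[t_{j-1},T]$, we have $w=O(n_j)$ and $E=O(e^{-cn_j})$. The left side of \eqref{eq:small} is therefore $o(1)$, and Proposition~\ref{prop:shoot} applies.
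\end{proof}

\section{Attitude Stabilization Using High-Order Complementary Filters}

\subsection{Controller Design}

The runaway is possible because the memory of an ordinary filter turns over with the body. The passive complementary filters of \cite{Mahony,Benziane} transport their estimate with the gyro, and the intrinsic integrator of \cite{Maithripala} rests on a related idea. We apply this transport to every state of the filter.

Let $H(s)=C_0(sI-A_0)^{-1}B_0$, where $A_0\in\mathbb R^{q\times q}$ is Hurwitz and $H(0)=1$. For a bandwidth parameter $\alpha>0$ and $\gamma\in\{0,1\}$, consider the controller with state $Z\in\mathbb R^{3\times q}$
\begin{equation}\label{eq:comp}
\begin{cases}
\dot Z=-S(\omega)Z+\alpha\,(ZA_0^T+yB_0^T),\qquad y=\gamma g(R)-K_0\omega,\\
\tau=ZC_0^T+(1-\gamma)g(R).
\end{cases}
\end{equation}
Without the term $-S(\omega)Z$, this is the ordinary filter $H(s/\alpha)$, applied to the damping term if $\gamma=0$ and to the whole PD torque if $\gamma=1$. The added term is quadratic. It does not change the linearization at rest, and so it preserves the small-signal attenuation of sensor noise.

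\begin{thm}\label{thm:comp}
Let Assumption~\ref{as:vec} hold, and let $J$ be any positive diagonal inertia. There is $\alpha_*$ such that, for $\alpha\ge\alpha_*$, the closed loop \eqref{eq:body}, \eqref{eq:comp} has the following properties.

(1) There are $c,\kappa>0$ such that, for all initial states and all bounded $d$,
\[
|\omega(t)|+|Z(t)|\le\kappa e^{-ct}\big(|\omega(0)|+|Z(0)|\big)+\kappa\big(1+\sup|d|\big).
\]

(2) If $d=0$, then $\omega$, $Z$ and $g(R)$ tend to zero along every solution, and $(R,\omega,Z)=(I,0,0)$ is locally exponentially stable.

(3) If, in addition, $W$ has simple eigenvalues, then almost all solutions converge to $(I,0,0)$.
\end{thm}

\begin{proof}
In this proof $|Z|$ is the Frobenius norm, and $c,\kappa$ are independent of $\alpha$. Let $A_0^TP+PA_0=-I$ and $Q=\tr(ZPZ^T)$. The transport term does not contribute to $\dot Q$, so
\begin{equation}\label{eq:Q}
\dot Q\le\alpha\big(-\tfrac12|Z|^2+\kappa|y|^2\big).
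\end{equation}
Put $v=\alpha^{-1}Z(C_0A_0^{-1})^T$, so that $|v|\le\kappa|Z|/\alpha$. Since $C_0A_0^{-1}B_0=-1$, we have $\dot v=v\times\omega+ZC_0^T-y$. The shifted momentum $\tilde\Pi=\Pi-v$ is therefore driven by the unfiltered PD torque:
\begin{equation}\label{eq:shift}
\dot{\tilde\Pi}=\tilde\Pi\times\omega+g-K_0\omega+d,\qquad \omega=J^{-1}(\tilde\Pi+v).
\end{equation}

(1) Let $V_1=\frac12|\tilde\Pi|^2+\alpha^{-2}Q$. The matrix $K_0J^{-1}$ is positive definite, and $g$ is bounded. By \eqref{eq:Q} and \eqref{eq:shift}, for $\alpha\ge1$,
\[
\dot V_1\le-\Big(c-\frac\kappa\alpha\Big)|\tilde\Pi|^2-\Big(\frac1{2\alpha}-\frac\kappa{\alpha^2}\Big)|Z|^2+\kappa(1+|d|^2).
\]
For large $\alpha$ this yields $\dot V_1\le-cV_1+\kappa(1+|d|^2)$, which implies (1). For $d=0$, it also gives an ultimate bound on $|\tilde\Pi|$ that is independent of $\alpha$.

(2) Once that bound holds, \eqref{eq:shift} gives
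\begin{align*}
\frac d{dt}\big(\tfrac12\tilde\Pi^TJ^{-1}\tilde\Pi+U\big)
&=-\omega^TK_0\omega-J^{-1}v\cdot(\tilde\Pi\times\omega+g-K_0\omega)\\
&\le-c|\omega|^2+\kappa|v|(|\omega|+|g|),\\
\frac d{dt}(\tilde\Pi\cdot g)&\ge\tfrac12|g|^2-\kappa(|\omega|^2+|v|^2).
\end{align*}
The last inequality uses $|\dot g|\le\kappa|\omega|$ and $|\tilde\Pi|\le\kappa|\omega|+|v|$. Set
\[
V_2=\tfrac12\tilde\Pi^TJ^{-1}\tilde\Pi+U-\delta\,\tilde\Pi\cdot g+\alpha^{-2}Q .
\]
Choosing first $\delta>0$ small and then $\alpha$ large, we obtain
\[
\dot V_2\le-c\,(|\omega|^2+|g|^2)-|Z|^2/(4\alpha).
\]
Solutions are bounded, so Barbalat's lemma gives the three limits. The Hessian of $U$ at $I$ is $(\tr W)I-W>0$. Near $I$, both $U$ and $|g|^2$ are thus comparable to $|R-I|^2$. For small $\delta$, the function $V_2$ then proves local exponential stability.

(3) When $W$ has simple eigenvalues, the zeros of $g$ are $I$ and the three half-turns about the eigenvectors of $W$ \cite{Mahony}. By (2), every solution converges to one of these four equilibria. For a unit eigenvector $v_0$,
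\[
U(e^{\vartheta S(v_0)})=(1-\cos\vartheta)(\tr W-v_0^TWv_0),
\]
so the Hessian $G$ of $U$ at each half-turn has a negative eigenvalue. For real $s\ge0$, consider the symmetric matrix
\[
s^2J+sH(s/\alpha)K_0+\big(1-\gamma+\gamma H(s/\alpha)\big)G .
\]
It equals $G$ at $s=0$ and is positive definite for large $s$. It is therefore singular at some $s>0$, which is an eigenvalue of the linearized closed loop. By the center-stable manifold theorem \cite{Shub}, solutions converging to this equilibrium eventually lie in a fixed submanifold of positive codimension. Their initial states form a null set.
\end{proof}

\begin{rem}
With $K_0=kI$, the law \eqref{eq:comp} uses neither the inertia nor its principal axes. The proof gives one threshold $\alpha_*$ for all inertias between given positive bounds. The transport term does require the raw gyro signal, so \eqref{eq:comp} does not remove a lag located inside a sensor or an actuator.
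\end{rem}

\section{Illustrative Example}

The following analytical example shows that linear analysis does not detect the runaway. Take $J=\diag(2,3,4)$, $K_0=I$, and $r_i=e_i$, $\rho_i=1/2$ for $i=1,2,3$. Use the filters $H_q(s)=\alpha^q/(s+\alpha)^q$, whose denominators appear in the appendix of \cite{Benziane}.

The filter $H_1$ is positive real, so all solutions of \eqref{eq:lp} are bounded for every $\alpha>0$. With $H_2$, the linearization at the desired attitude has, on axis $k$, the characteristic polynomial
\[
(J_ks^2+1)(s+\alpha)^2+\alpha^2s .
\]
It is Hurwitz exactly when $2J_k\alpha^2>\alpha+2$, and hence for all $\alpha\ge1$. As $\alpha\to\infty$, its slow roots tend to those of the unfiltered loop. However,
\[
\re H_2(i\nu)=\frac{\alpha^2(\alpha^2-\nu^2)}{(\alpha^2+\nu^2)^2}<0\qquad\text{for }\nu>\alpha,
\]
and Theorem~\ref{thm:main} gives runaway solutions for every $\alpha$. The complementary form \eqref{eq:comp}, with $\gamma=0$, has the same characteristic polynomials. For large $\alpha$ it brings every solution to rest.

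\section{Conclusions}

For a triaxial body with a damping gain diagonal in its principal axes, passivity of a stable strictly proper gyro filter is necessary and sufficient for boundedness under integrable disturbances. Filters of relative degree at least two, and arbitrarily small gyro delays, produce exponentially diverging solutions with no disturbance at all. A sufficiently fast complementary filter of any order keeps the same linearization and recovers the global behavior of the PD law. Two questions remain open: whether the solutions that fail to converge under ordinary filtering have positive measure, and what happens when the intermediate axis is not an eigenvector of the rate gain.

\appendix[Proof of Lemma \ref{lem:split}]

By \eqref{eq:coord}, we may replace $f_{-\sigma}$ by $c_\sigma\cdot f$. Along the flip \eqref{eq:flip}, $\omega=\Pi/J_2+\lambda p_\sigma c_\sigma$ and $c_\sigma\perp\Pi$. Hence $Rc_\sigma$ is orthogonal to $\ell$ and rotates about it at the constant rate $\varpi=1/(\lambda J_2)$ in the time $s$. For $f=R^Td_0$, the Melnikov integral is therefore
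\[
\pi\sech(\pi\varpi/2)\;d_0\cdot R^0c_\sigma .
\]
It takes both signs if $d_0$ is not parallel to $\ell$.

For $f=g$, let $v(s)=R(\sigma\sech s\,e_2+\zeta\tanh s\,a_\sigma)$. This unit vector is orthogonal to $\ell$ and to $Rc_\sigma$. Thus $v(s)=\cos(\varpi s)v_0+\sin(\varpi s)\,\ell\times v_0$, where $v_0$ covers the unit circle of $\ell^\perp$ as $R^0$ varies. We have
\[
Re_2=\sigma(\sech s\;v-\tanh s\;\ell),\qquad Ra_\sigma=\zeta(\sech s\;\ell+\tanh s\;v).
\]
Since $c_\sigma=-\sigma e_2\times a_\sigma$, we also have $c_\sigma\cdot g=\sigma(Wa_\sigma\cdot Re_2-We_2\cdot Ra_\sigma)$. Choose $\ell\perp We_2$. Then
\[
c_\sigma\cdot g=\sech s\;Wa_\sigma\cdot v-\tanh s\;Wa_\sigma\cdot\ell-\sigma\zeta\tanh s\;We_2\cdot v .
\]
Multiplying by $\sech s$ and integrating gives
\begin{equation}\label{eq:Mg}
\big(k_1Wa_\sigma+\sigma\zeta k_2\,\ell\times We_2\big)\cdot v_0,\qquad
k_1=\frac{\pi\varpi}{\sinh(\pi\varpi/2)},\quad k_2=\frac{\pi\varpi}{\cosh(\pi\varpi/2)} .
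\end{equation}
This linear function of $v_0$ takes both signs unless it vanishes on $\ell^\perp$.

If $We_2=0$, then $Wa_\pm\ne0$ because $W$ has rank at least two. Any $\ell$ parallel to neither of these vectors is suitable. If $We_2\ne0$ and \eqref{eq:Mg} vanishes on $\ell^\perp$, then evaluating it at $\ell\times We_2$ gives
\[
k_1\,Wa_\sigma\cdot(\ell\times We_2)=-\sigma\zeta k_2|We_2|^2\ne0 .
\]
This linear equation in $\ell$ has at most two solutions on the unit circle of $(We_2)^\perp$. The four types of flip thus exclude at most eight points of that circle, and any other point is a suitable direction.\hfill$\blacksquare$

\end{document}
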